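# How large can the dimension be in a chi-square test of exchangeability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial exchangeability of a copula can be tested by referring the studentized distance between the empirical Kendall matrix and its block averages to a chi-square law. This calibration has been justified only in fixed dimension. We determine how fast the dimension $d$ may grow with the sample size $n$ when the variables are independent given a latent factor. With one cluster and a plug-in covariance estimator, there is no restriction: the approximation holds uniformly over all $d\ge4$ and all such copulas whose Spearman's rho stays away from one. With several nondegenerate clusters of comparable size, it holds when $d=o(n^2)$. With the jackknife estimator, it holds when $d=o(n)$. Both restrictions are sharp. When $d/n\to\infty$, the size of the jackknife test tends to $0$ for equicorrelated Normal copulas and to $1$ for the uncorrelated Student $t_4$ copula.

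*Keywords:* block structure, exchangeability, high dimension, jackknife, Kendall's tau.

## 1 Introduction

Many dependence models for a vector $(X_1,\dots,X_d)$ sort the variables into $K$ clusters and treat the members of a cluster as interchangeable. The matrix of Kendall's taus is then constant on blocks (Perreault et al., 2019). To test this assumption, Perreault et al. (2020) measure the Mahalanobis distance between the empirical Kendall matrix and its block averages. They estimate the covariance matrix by plug-in or by the jackknife, average the estimate over the symmetries of the hypothesis, and prove a chi-square limit for fixed $d$. Their high-dimensional theory, which builds on Chen (2018), concerns a supremum statistic only.

Their simulations reach $d=100$, with only the jackknife used for $d\ge50$, and they contain an unexplained contrast. At $n=50$ and $d=100$, the 5% test of full exchangeability has observed size 0% under a Normal copula with $\tau=0.3$, and 12.6% under a $t_4$ copula with $\tau=0$. How large, then, can $d$ be?

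One might expect a severe restriction. The reference law has mean about $d^2/2$ and standard deviation about $d$, so a relative error of order $1/d$ in the statistic is visible. Variances, however, can generally be estimated only at rate $n^{-1/2}$.

In this paper, we show that the estimation error largely cancels against the distance itself. How much of it survives depends on the estimator and on the number of clusters.

| Estimator | Hypothesis | Range of validity |
|---|---|---|
| Plug-in | full exchangeability | every $d\ge4$ |
| Plug-in | partial exchangeability | $d=o(n^2)$, sharp already for $K=2$ |
| Jackknife | either | $d=o(n)$, sharp already for $K=1$ |

For one cluster, we also find the limiting size of the jackknife test when $d$ is proportional to $n$. The sign of a single constant accounts for the contrast above.

Sums of squared Kendall's taus are well understood under independence (Leung and Drton, 2018), where no variance has to be estimated. Zhang et al. (2023) prove asymptotic normality of unbiased estimators of squared norms under cumulant summability conditions. Chakraborty and Das (2026) give Gaussian approximations for the unstudentized norm of a $U$-statistic under general dependence. For the residuals considered here, the bound in their Proposition 2.3 vanishes only if $d=o(n)$. None of these works treats studentization by an estimated inverse covariance matrix.

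We use two known ideas: removing terms that share an observation centers a quadratic statistic (Chen and Qin, 2010), and isotropy can free a limit theorem from conditions on the dimension (Paindaveine and Verdebout, 2016). They handle all but $O(d)$ of the degrees of freedom. The remaining ones matter, because the standard deviation is also of order $d$, and they produce the threshold $n^2$. That this threshold disappears for one cluster is due to an inequality for random rankings, Lemma B.3(b).

Section 2 defines and decomposes the statistics, Section 3 states the results, and Section 4 discusses them. Proofs are in Appendices A–C.

## 2 Preliminary considerations

### 2.1 Notation

Let the data have continuous margins and copula $C$. All statistics depend on ranks only, so we work with a random sample $U_1,\dots,U_n$ from $C$. The indices $i,j$ refer to variables, $\nu,\eta$ to observations, and $e,f$ to the $N=n(n-1)/2$ pairs of observations. Vectors in $\mathbb R^p$, $p=d(d-1)/2$, are indexed by unordered pairs of variables. For $e=\{\nu,\eta\}$ with $\nu<\eta$, set
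$$
s_{ei}=\operatorname{sgn}(U_{\nu i}-U_{\eta i}),\qquad h_e=(s_{ei}s_{ej})_{i<j},\qquad \hat\tau=N^{-1}\sum_e h_e .
$$
The vector $\hat\tau$ of empirical Kendall's taus has asymptotic covariance matrix $\Sigma_p=4\operatorname{cov}\{\mathbb E(h_{12}\mid U_1)\}$.

Fix a partition of $\{1,\dots,d\}$ into clusters $\mathcal G_1,\dots,\mathcal G_K$ of sizes $d_k\ge4$, and write $[j]$ for the cluster of $j$. Let $\mathfrak S$ be the group of permutations that preserve each cluster. The hypothesis $H_0^*$ of partial exchangeability states that $C$ is invariant under $\mathfrak S$. Full exchangeability is the case $K=1$.

The group acts on $\mathbb R^p$ by permutation matrices $O_\pi$, and $\operatorname{Av}(M)$ denotes the average of $O_\pi MO_\pi^\top$ over $\pi\in\mathfrak S$. Replacing each entry of $\hat\tau$ by the mean of its block gives the constrained estimator $\hat\theta$. Thus $\hat\tau-\hat\theta=P\hat\tau$, where $P$ is an orthogonal projection of rank $q=p-K(K+1)/2$.

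### 2.2 Test statistics

We consider the structured plug-in and jackknife estimators
$$
\bar\Sigma^{\rm P}=\operatorname{Av}\Big\{N^{-2}\sum_{e\cap f\ne\emptyset}(h_e-\hat\theta)(h_f-\hat\theta)^\top\Big\},\tag{1}
$$
$$
\bar\Sigma^{\rm J}=\operatorname{Av}\Big\{N^{-2}\sum_{\nu}\sum_{e,f\ni\nu}(h_e-\hat\tau)(h_f-\hat\tau)^\top\Big\}.\tag{2}
$$
Estimator (2) is that of Perreault et al. (2020). Structured plug-in estimation goes back to Perreault et al. (2019). Our statements about it refer to the form (1), which is centered at $\hat\theta$; see Remark 3.2. For $\bullet\in\{\mathrm P,\mathrm J\}$, put
$$
E^\bullet=(\hat\tau-\hat\theta)^\top(\bar\Sigma^\bullet)^{-1}(\hat\tau-\hat\theta),\qquad
\Delta_n^\bullet(C)=\sup_x|\mathbb P(E^\bullet\le x)-\mathbb P(\chi^2_q\le x)| .
$$
The inverse is taken on the range of $P$, and $E^\bullet=0$ if it does not exist.

The statistics split into interaction terms and row terms. For $k\le\ell$, let $\mathcal I_{k\ell}$ be the space of vectors supported on block $(k,\ell)$ whose row and column sums vanish. Its dimension $q_{k\ell}$ is $d_k(d_k-3)/2$ if $k=\ell$ and $(d_k-1)(d_\ell-1)$ otherwise. Let $\Pi_{k\ell}$ be the orthogonal projection onto it. For $c\in\mathbb R^K$, let $R_{k,c}x$ be the vector $(\sum_{j\ne i}c_{[j]}x_{ij})_{i\in\mathcal G_k}$, centered to have sum zero. If $\tilde s_e^{(k)}$ is the centered version of $(s_{ei})_{i\in\mathcal G_k}$, then
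$$
R_{k,c}h_e=\Big(\sum_jc_{[j]}s_{ej}\Big)\tilde s_e^{(k)}.\tag{3}
$$

For two families of vectors $x=(x_e)$ and $y=(y_e)$, define the bilinear forms
$$
Q=\sum_{e,f}\langle x_e,y_f\rangle,\qquad W=\sum_{e\cap f=\emptyset}\langle x_e,y_f\rangle,\qquad A=\sum_e\langle x_e,y_e\rangle,
$$
$$
D^{\rm P}=Q-W,\qquad D^{\rm J}=Q-W+A-4Q/n.\tag{4}
$$
Their values at $x_e=y_e=\Pi_{k\ell}h_e$ are written $Q_{k\ell},W_{k\ell}$, and so on. At $x_e=R_{k,c}h_e$ and $y_e=R_{k,c'}h_e$, they are bilinear in $(c,c')$ and define symmetric $K\times K$ matrices $\mathbf Q_k,\mathbf W_k$, and so on. The next result extends Proposition 4.4 of Perreault et al. (2020) to several clusters.

**Proposition 2.1.** *Whenever the denominators are invertible,*
$$
E^\bullet=\sum_{k\le\ell}q_{k\ell}\frac{Q_{k\ell}}{D^\bullet_{k\ell}}+\sum_k(d_k-1)\operatorname{tr}\{(\mathbf D_k^\bullet)^{-1}\mathbf Q_k\}.\tag{5}
$$
*Under $H_0^*$, $\Sigma_p$ acts on $\mathcal I_{k\ell}$ as a scalar $\delta_{k\ell}$.*

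### 2.3 Extendible copulas

**Definition 2.1.** A copula is *extendible* if there is a latent random element $\Lambda$ given which its components are independent, and identically distributed within each cluster.

By de Finetti's theorem, these are the partially exchangeable copulas whose clusters can be enlarged indefinitely; Mai (2020) surveys the case $K=1$. Examples are factor copulas with one link per cluster, Archimedean and nested Archimedean frailty models, and Normal and Student copulas with a common nonnegative correlation.

Let $\Lambda_\nu$ be the latent element of $U_\nu$. A subscript $*$ indicates conditioning on $\Lambda_1,\dots,\Lambda_n$. For $i\in\mathcal G_k$, put
$$
m_{k,e}=\mathbb E_*s_{ei},\qquad \gamma_k=\operatorname{cov}_*(s_{12,i},s_{13,i}).
$$
When $K=1$, we write $m_e,\gamma,\delta$, and denote the common Kendall's tau and Spearman's rho by $\tau$ and $\rho_S$.

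Pinelis (2007) gives conditions under which a single Kendall's tau is nondegenerate. Here we need a quantitative bound for the whole matrix.

**Proposition 2.2.** *Let $C$ be extendible. Then $\delta_{k\ell}=4\mathbb E(\gamma_k\gamma_\ell)$, and the smallest eigenvalue of $\Sigma_p$ is $\min_{k\le\ell}\delta_{k\ell}$. When $K=1$,*
$$
\delta\ge\tfrac49(1-\rho_S)^2,
$$
*with equality under independence.*

For $b>0$, let $\mathcal C(K,b)$ be the class of extendible copulas, of any dimension, with $K$ clusters satisfying $d_k\ge\max(4,bd)$ and $\delta_{k\ell}\ge b$ for all $k\le\ell$.

## 3 Asymptotic null distributions

### 3.1 The plug-in estimator

Under full exchangeability, the sample size needed for a given accuracy is bounded independently of the dimension.

**Theorem 3.1.** *Let $K=1$ and $\rho_0\in[0,1)$. Then*
$$
\lim_{n\to\infty}\ \sup_{d\ge4}\ \sup_C\ \Delta_n^{\rm P}(C)=0,
$$
*where $C$ ranges over all $d$-dimensional extendible copulas with $\rho_S\le\rho_0$.*

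**Remark 3.1.** Extendibility cannot be omitted. Let $d$ be even and $V$ standard uniform, and arrange $d/2$ copies of $V$ and $d/2$ copies of $1-V$ in random order. The resulting copula is exchangeable and $\sum_is_{ei}=0$ for every $e$. By (3), both covariance estimators are singular on the range of $P$.

With two clusters, the conclusion of Theorem 3.1 fails even for a fixed latent model with a density.

**Example 3.1.** Let $d\ge8$ be even and $d_1=d_2=d/2$. Take independent variables $\Lambda$ uniform on $\{-1,0,1\}$, $Y_i$ uniform on $(-1/2,1/2)$, and signs $\epsilon_i$ with mean $1/2$. Set
$$
X_i=\Lambda+Y_i+2\epsilon_i\,\mathbb 1(\Lambda=0,\ i\in\mathcal G_1).
$$

**Theorem 3.2.** *Let $n\to\infty$ and $d=d(n)$.*

(a) *Fix $K$ and $b$, and let $C_n\in\mathcal C(K,b)$ have dimension $d$. If $d=o(n^2)$, then $\Delta_n^{\rm P}(C_n)\to0$.*

(b) *The copulas of Example 3.1 belong to $\mathcal C(2,4/81)$. For them, $\Delta_n^{\rm P}\to0$ if and only if $d=o(n^2)$.*

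The failure comes from the row terms in (5). They can be discarded, at the price of ignoring departures that affect only row means.

**Proposition 3.1.** *Fix $K$ and $b$, and let $q_0=\sum_{k\le\ell}q_{k\ell}$. As $n\to\infty$, the Kolmogorov distance between $\sum_{k\le\ell}q_{k\ell}Q_{k\ell}/D^{\rm P}_{k\ell}$ and $\chi^2_{q_0}$ tends to zero. The convergence is uniform over all $d$ and all partially exchangeable copulas, extendible or not, with $d_k\ge\max(4,bd)$ and $\delta_{k\ell}\ge b$.*

### 3.2 The jackknife estimator

Consider an infinite exchangeable sequence of standard uniform variables with $\rho_S<1$. The constants
$$
\lambda=\mathbb E\{(1-m_{12}^2)^2\},\qquad \kappa=2-\lambda/\delta,\qquad \zeta=\mathbb E(m_{12}m_{13}\gamma)
$$
do not depend on $d$. In the notation of Perreault et al. (2020), $\delta=\delta_3$ and $4\zeta=\sigma_1-\sigma_0$. One part of the next theorem uses the condition
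$$
\tau=0\quad\text{or}\quad\zeta>0.\tag{N}
$$

**Theorem 3.3.** *Let $n\to\infty$ and $d=d(n)$.*

(a) *Fix $K$ and $b$, and let $C_n\in\mathcal C(K,b)$ have dimension $d$. If $d=o(n)$, then $\Delta_n^{\rm J}(C_n)\to0$.*

(b) *For the first $d$ terms of a fixed sequence as above, let $\alpha_n$ be the probability that $E^{\rm J}$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$, where $\alpha\in(0,1)$. If $d/n\to a\in(0,\infty)$ and (N) holds, then*
$$
\alpha_n\to1-\Phi\{\Phi^{-1}(1-\alpha)-\kappa a\}.
$$
*If $d/n\to\infty$, then, with or without (N), $\alpha_n\to0$ when $\kappa<0$ and $\alpha_n\to1$ when $\kappa>0$.*

Both signs of $\kappa$ occur in standard families.

**Proposition 3.2.**

(a) *Condition (N) holds if the conditional law of a component given $\Lambda$ almost surely has support $[0,1]$.*

(b) *For the Normal copula with common correlation in $[0,1)$, $\kappa\le-1/4$, with equality under independence.*

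(c) *For the $t_4$ copula with $\tau=0$, $\kappa>0$.*

These signs agree with the sizes reported for $H_0^*$ in Appendix E of Perreault et al. (2020). At $n=50$ and $d=100$, the jackknife sizes for the Normal copula with $\tau=0,0.3,0.6$ are 2.9%, 0% and 0%. For the $t_4$ copula with $\tau=0$ and $n=50$, they are 6.5%, 7.6% and 12.6% at $d=25,50,100$. The plug-in estimator was run only up to $d=25$, where its sizes for these two families lie between 3.3% and 5.2%.

**Remark 3.2.** The centering in (1) is essential. Centering at $\hat\tau$ would subtract $(2n-3)Q/N$ from $D^{\rm P}$, and the proof of Theorem 3.3(b) would then apply with $\kappa=2$.

## 4 Discussion

The two covariance estimators are equivalent in fixed dimension, but the plug-in estimator (1) should be preferred once $d$ is comparable to $n$. Switching is cheap. By (4), $D^{\rm P}=D^{\rm J}-A+4Q/n$, and the terms $A$ depend on the data only through the sums $\sum_{i\in\mathcal G_k}s_{ei}$. For fixed $K$, the conversion thus takes $O(n^2d)$ operations and involves no $p\times p$ matrix.

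Our results concern the null distribution. They leave open the optimal rate in Theorem 3.1, the power of the test in high dimension, and partitions whose clusters are numerous or very unequal.

## Appendix A. Proofs from Section 2

### A.1 Proof of Proposition 2.1

We follow the usual treatment of invariant covariance matrices (Andersson, 1975). Let $\mathcal V_k$ be the space of vectors indexed by $\mathcal G_k$ with sum zero. It embeds in block $(k,\ell)$ through $x_{ij}=v_i$ if $\ell\ne k$, and through $x_{ij}=v_i+v_j$ if $\ell=k$. The range of $P$ is the orthogonal sum of the spaces $\mathcal I_{k\ell}$ and of these $K$ copies of each $\mathcal V_k$. The map $R_{k,c}$ sends the $\ell$-th copy of $v$ to $c_\ell\{d_\ell-2\,\mathbb 1(\ell=k)\}v$ and annihilates the other summands.

The spaces $\mathcal V_k$ and $\mathcal I_{kk}$ carry the representations $(d_k-1,1)$ and $(d_k-2,2)$ of the symmetric group, and $\mathcal I_{k\ell}=\mathcal V_k\otimes\mathcal V_\ell$ for $k<\ell$. They are nontrivial, absolutely irreducible and pairwise nonisomorphic (Diaconis, 1988, Chapter 7). By Schur's lemma, the group average of $xy^\top$ is $\langle x,y\rangle I/\dim\mathcal V$ when $x,y$ lie in the same such space $\mathcal V$, and zero when they lie in nonisomorphic ones. This gives the claim about $\Sigma_p=\operatorname{Av}(\Sigma_p)$.

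Now apply this to (1) and (2). In (1), $\hat\theta$ drops out because $P\hat\theta=0$, and the sum over intersecting pairs is $Q-W$. In (2), the uncentered sum is $Q-W+A$, and centering subtracts $n(n-1)^2Q/N^2=4Q/n$. Hence $N^2\bar\Sigma^\bullet$ acts on $\mathcal I_{k\ell}$ as $D^\bullet_{k\ell}/q_{k\ell}$. On the copies of $\mathcal V_k$, in the coordinates supplied by $R_{k,c}$, it becomes $\mathbf D_k^\bullet\otimes I/(d_k-1)$. A Mahalanobis distance does not depend on the coordinates, so (5) follows. ∎

### A.2 Proof of Proposition 2.2

The variable $g_{ij}=\mathbb E(s_{12,i}s_{12,j}\mid U_1)$ is a function of $(U_{1i},U_{1j})$, and this function depends only on $[i]$ and $[j]$. Take its Hoeffding decomposition given $\Lambda_1$, and call the second-order term $g^\circ_{ij}$. These terms are uncorrelated with one another and with all lower-order terms. Hence
$$
w^\top\Sigma_pw\ge4\sum_{i<j}w_{ij}^2\,\mathbb E(g^\circ_{ij})^2 .
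$$
Equality holds for $w\in\mathcal I_{k\ell}$, since the lower-order terms then cancel. Thus $4\mathbb E(g_{ij}^\circ)^2=\delta_{k\ell}$ on block $(k,\ell)$, and the smallest eigenvalue is as claimed.

Choose four distinct indices $i,i'\in\mathcal G_k$ and $j,j'\in\mathcal G_\ell$. There is a unit vector $w\in\mathcal I_{k\ell}$ with
$$
w^\top h_e=\tfrac12(s_{ei}-s_{ei'})(s_{ej}-s_{ej'}).\tag{A.1}
$$
Conditional independence gives $\mathbb E_*(w^\top h_{12}\,w^\top h_{13})=\gamma_k\gamma_\ell$, whence $\delta_{k\ell}=4\mathbb E(\gamma_k\gamma_\ell)$. For $K=1$,
$$
\mathbb E\gamma=\mathbb E(s_{12,1}s_{13,1})-\mathbb E(s_{12,1}s_{13,2})=(1-\rho_S)/3 .
$$
Jensen's inequality gives the bound. Under independence, $\gamma=1/3$. ∎

## Appendix B. Auxiliary lemmas

In this appendix, $K$ and $b$ are fixed, and implicit constants depend on them only. Limits are taken as $n\to\infty$ and $d\to\infty$ at arbitrary relative rates, and the copula may vary with $n$.

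We use two published results. By Efron and Stein (1981), a function of $n$ independent inputs that changes by at most $t$ when one input changes has variance at most $nt^2$.

The second is Theorem 1 of Hall (1984). Let $Y_1,\dots,Y_n$ be i.i.d., let $\phi_n$ be a symmetric kernel with $\mathbb E\{\phi_n(Y_1,Y_2)\mid Y_1\}=0$, and put $\phi_n^\star(x,y)=\mathbb E\{\phi_n(Y_1,x)\phi_n(Y_1,y)\}$. If $\mathbb E\phi_n^{\star2}+n^{-1}\mathbb E\phi_n^4=o\{(\mathbb E\phi_n^2)^2\}$, then $\sum_{\nu\ne\eta}\phi_n(Y_\nu,Y_\eta)$ is asymptotically centered Normal with variance $2n^2\mathbb E\phi_n^2$.

Suppose in particular that the $Y_\nu$ are centered, that their covariance matrix is a projection of rank $r\to\infty$, and that $\mathbb E\langle Y_1,Y_2\rangle^4=O(r^2)$. For the inner product kernel, $\phi_n^\star=\phi_n$ and $\mathbb E\phi_n^2=r$, so
$$
\frac1{n\sqrt{2r}}\sum_{\nu\ne\eta}\langle Y_\nu,Y_\eta\rangle\rightsquigarrow\mathcal N(0,1).\tag{B.1}
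$$

### B.1 Sums over disjoint pairs

**Lemma B.1.** *Let the observations be independent, with $\mathfrak S$-invariant but possibly different laws. Let $x_e,y_e$ be bounded equivariant functions of the two observations in $e$, with values in one of the spaces $\mathcal V=\mathcal V_k$ or $\mathcal I_{k\ell}$. With $J(x)=\mathbb E\{Q(x,x)+A(x,x)\}$,*
$$
\mathbb E\,W(x,y)^2\le4J(x)J(y)/\dim\mathcal V.
$$

*Proof.* We decouple by a random split, a standard device (de la Peña and Giné, 1999). Let $S$ be a uniformly distributed subset of $\{1,\dots,n\}$, and $x_S=\sum_{e\subset S}x_e$. Then $W(x,y)=16\,\mathbb E_S\langle x_S,y_{S^c}\rangle$.

For fixed $S$, the two vectors are independent, and their second moment matrices are scalar by Schur's lemma. Hence
$$
\mathbb E\langle x_S,y_{S^c}\rangle^2=\mathbb E\|x_S\|^2\,\mathbb E\|y_{S^c}\|^2/\dim\mathcal V.
$$
Also $\mathbb Ex_e=0$, since $\mathcal V$ has no nonzero invariant vector. Disjoint pairs therefore contribute nothing to $\mathbb E\|x_S\|^2$, and
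$$
\mathbb E_S\mathbb E\|x_S\|^2=\tfrac14\mathbb EA(x,x)+\tfrac18\mathbb E\{Q(x,x)-A(x,x)\}=J(x)/8 .
$$
The Minkowski and Cauchy–Schwarz inequalities complete the proof. ∎

### B.2 The interaction terms

**Lemma B.2.** *Under the conditions of Proposition 3.1, each of $Q_{k\ell}$, $D^{\rm P}_{k\ell}$ and $D^{\rm J}_{k\ell}$ equals $\{1+o_P(1)\}n^3q_{k\ell}\delta_{k\ell}/4$, and $A_{k\ell}=\mathbb EA_{k\ell}+o_P(n^2d^2)$. Moreover, $W_{k\ell}=O_P(n^3d)$ and*
$$
Z_n:=\frac1d\sum_{k\le\ell}q_{k\ell}\frac{W_{k\ell}}{D^{\rm P}_{k\ell}}\rightsquigarrow\mathcal N(0,1).
$$

*Proof.* Here $q_{k\ell}\asymp d^2$ and $\|h_e\|^2=p$. We have
$$
\mathbb ED^{\rm P}_{k\ell}=n(n-1)(n-2)q_{k\ell}\delta_{k\ell}/4+O(n^2d^2).
$$
Changing one observation changes $D^{\rm P}_{k\ell}$ by $O(n^2d^2)$ and $A_{k\ell}$ by $O(nd^2)$, which gives the claims for these two quantities. Lemma B.1 bounds $W_{k\ell}$, and (4) then gives the claims for $Q_{k\ell}$ and $D^{\rm J}_{k\ell}$.

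Let $g_\nu=\mathbb E(h_{\nu\eta}\mid U_\nu)$, and split $\Pi_{k\ell}h_e$ into $x'_e=\Pi_{k\ell}(g_\nu+g_\eta)$ and a remainder $x''_e$. The remainders are uncorrelated, so $J(x'')=O(n^2d^2)$, while $J(x')=O(n^3d^2)$. By Lemma B.1,
$$
W_{k\ell}=(n-2)(n-3)\sum_{\nu\ne\eta}\langle\Pi_{k\ell}g_\nu,\Pi_{k\ell}g_\eta\rangle+O_P(n^{5/2}d).
$$
Consequently,
$$
Z_n=\frac1{nd}\sum_{\nu\ne\eta}\langle Y_\nu,Y_\eta\rangle+o_P(1),\qquad Y_\nu=\sum_{k\le\ell}2\delta_{k\ell}^{-1/2}\Pi_{k\ell}g_\nu .
$$
The covariance matrix of $Y_\nu$ is a projection of rank $q_0\sim d^2/2$. By (B.1) and Jensen's inequality, it remains to show that
$$
\mathbb E\langle\Pi_{k\ell}h_{13},\Pi_{k\ell}h_{24}\rangle^4=O(d^4).\tag{B.2}
$$

Put $\omega_k=\langle\tilde s_{13}^{(k)},\tilde s_{24}^{(k)}\rangle$. Given the numbers of positive signs in the two vectors, $\omega_k/4$ is a centered hypergeometric variable. The tail bound of Hoeffding (1963) for sampling without replacement gives $\mathbb E\omega_k^8=O(d^4)$. For $k<\ell$, the inner product in (B.2) is $\omega_k\omega_\ell$, so (B.2) holds.

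For $k=\ell$, the vectors $(s_is_j)$ and $(\tilde s_i\tilde s_j)$ have the same projection on $\mathcal I_{kk}$. The row sums of the latter are $-\tilde s_i^2\in[-4,0]$, and the Gram matrix of the row-sum functionals has eigenvalues at least $d_k-2$. Its component orthogonal to $\mathcal I_{kk}$ thus has bounded norm. The inner product is therefore $\omega_k^2/2+O(d)$, and (B.2) holds again. ∎

### B.3 Two inequalities for random rankings

**Lemma B.3.** *Take $n$ independent real random variables, almost surely without ties. Let $s\in\{\pm1\}^N$ list the signs of their pairwise differences, and put $m=\mathbb Es$ and $\Omega=\operatorname{cov}(s)$.*

(a) *If $a\in[-1,1]^N$ and $v=a^\top\Omega a$, then $\mathbb E\langle a,s-m\rangle^4\lesssim v^2+n^2v$.*

(b) $\sum_em_e^2(1-m_e^2)\le13\,n\,(m^\top\Omega m)^{1/2}$.

*Proof.* Write the $\nu$-th variable as a nondecreasing function of $T_\nu$, where the $T_\nu$ are independent and uniform on $[-1,1]$. Let $r_e$ be the second-order Hoeffding term of $s_e$, so that $|r_e|\le4$ and $\mathbb Er_e^2\le1$. Then
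$$
\langle a,s-m\rangle=\sum_\nu L_\nu+\sum_ea_er_e,\qquad v=\sum_\nu\mathbb EL_\nu^2+\sum_ea_e^2\,\mathbb Er_e^2,\tag{B.3}
$$
where $L_\nu$ is a centered function of $T_\nu$ with $|L_\nu|\le2n$.

(a) The first sum has fourth moment at most $3v^2+4n^2v$. Expand the fourth power of the second sum. A term indexed by $(e_1,\dots,e_4)$ has mean zero unless each observation involved occurs at least twice, in which case at most four are involved. Given $e_1$, or given $e_2$, there are $O(n^2)$ such terms. Each has mean at most $8(a_{e_1}^2\mathbb Er_{e_1}^2+a_{e_2}^2\mathbb Er_{e_2}^2)$, so the total is $O(n^2v)$.

(b) We test $s$ against $\Psi=\sum_\nu(1-3T_\nu^2)$, which has mean zero and variance $4n/5$. Fix $e=\{\nu,\eta\}$ with $\nu<\eta$, and let $\alpha=\mathbb E(s_e\mid T_\nu)$ and $\beta=\mathbb E(s_e\mid T_\eta)$. By monotonicity, $s_e=\operatorname{sgn}(\alpha-T_\eta)=\operatorname{sgn}(\beta+T_\nu)$ almost surely. Integration gives
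$$
\mathbb E(s_e\Psi)=\mathbb E(\alpha-\alpha^3)+\mathbb E(\beta-\beta^3).
$$
Take three independent copies of $T_\nu$ and three of $T_\eta$. Let $\sigma_{ij}$ be the value of $s_e$ at the $i$-th copy of the first and the $j$-th copy of the second. Then
$$
\mathbb E(s_e\Psi)-m_e(1-m_e^2)=\mathbb E\{\sigma_{11}(1+\sigma_{22}\sigma_{33}-\sigma_{12}\sigma_{13}-\sigma_{21}\sigma_{31})\}.\tag{B.4}
$$

Consider the four contrasts $\sigma_{11}-\sigma_{1j}-\sigma_{i1}+\sigma_{ij}$ with $i,j\in\{2,3\}$. If they all vanish, the array $(\sigma_{ij})$ is additive. As it takes at most two values, it then depends on only one of its indices, and the integrand in (B.4) is zero.

Each contrast is an even integer with second moment $4\mathbb Er_e^2$, so it is nonzero with probability at most $\mathbb Er_e^2$. The integrand is bounded by $4$, so (B.4) is at most $16\,\mathbb Er_e^2$ in absolute value. Multiplying by $m_e$ and summing gives
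$$
\sum_em_e^2(1-m_e^2)\le\mathbb E(\langle m,s-m\rangle\Psi)+16\sum_e|m_e|\,\mathbb Er_e^2 .
$$
By the Cauchy–Schwarz inequality and (B.3) with $a=m$, the right side is at most $(\sqrt n+16\sqrt N)(m^\top\Omega m)^{1/2}$. ∎

### B.4 The row terms

Let $C\in\mathcal C(K,b)$ and $\xi_j=(s_{ej}-m_{[j],e})_e\in\mathbb R^N$. Given the latent variables, the $\xi_j$ are independent and centered, with covariance matrices $\Omega_{[j]}$. The entries of $\Omega_\ell$ are bounded by one and vanish at disjoint pairs. Hence $\|\Omega_\ell\|_{\rm op}\le2n$ and $\operatorname{tr}\Omega_\ell^2\le n^3$.

By Proposition 2.2, $F_{k\ell}=\operatorname{tr}(\Omega_k\Omega_\ell)$ has mean $n^3\delta_{k\ell}/4+O(n^2)$, where $\delta_{\ell k}=\delta_{k\ell}$. It changes by $O(n^2)$ when one $\Lambda_\nu$ changes, so
$$
F_{k\ell}=n^3\{\delta_{k\ell}/4+o_P(1)\}.\tag{B.5}
$$
From now on, conditional bounds are stated on the event that all $F_{k\ell}\ge bn^3/8$, whose probability tends to one.

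Fix $k$ and relabel the variables so that $1,2\in\mathcal G_k$. For $c\in\mathbb R^K$, define
$$
y_e=\sum_{j\ge3}c_{[j]}s_{ej},\qquad \mu=\mathbb E_*y,\qquad V=\mu^\top\Omega_k\mu,\qquad \mathbf M=\mathbb E_*\mathbf Q_k .
$$

**Lemma B.4.** *Uniformly over unit vectors $c$,*
$$
c^\top\mathbf Mc=(d_k-1)\Big(V+\sum_{j\ge3}c_{[j]}^2F_{k[j]}\Big)\asymp dV+n^3d^2,\tag{B.6}
$$
$$
\mathbb E_*(c^\top\mathbf A_kc)\le d\sum_e\mu_e^2(1-m_{k,e}^2)+n^2d^2.\tag{B.7}
$$
*Furthermore, $\mathbf M^{-1/2}\mathbf Q_k\mathbf M^{-1/2}\to I_K$ in probability.*

*Proof.* For an exchangeable vector of length $d_k$ with sum zero, the expected squared norm is $(d_k-1)/2$ times the expected squared difference of two entries. The first two entries of $R_{k,c}h_e$ differ by $(s_{e1}-s_{e2})y_e$. Hence
$$
c^\top\mathbf Mc=(d_k-1)\mathbb E_*(y^\top\Omega_ky),\qquad
\mathbb E_*(c^\top\mathbf A_kc)=(d_k-1)\sum_e(1-m_{k,e}^2)\mathbb E_*y_e^2,
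$$
which gives (B.6) and (B.7).

The same differences show that $c^\top\mathbf Q_kc=\sum_{i\in\mathcal G_k}(z_i-\bar z)^2$, where
$$
z_i=\langle\xi_i,\mu\rangle+\sum_{j\ne i}c_{[j]}\langle\xi_i,\xi_j\rangle .
$$
Let $B=\mathbb E_*z_1^2\asymp V+dn^3$. Since $\mathbb E_*(z_1z_2)=c_k^2F_{kk}=O(B/d)$, we have $\mathbb E_*\bar z^2=O(B/d)$ and $c^\top\mathbf Mc\sim d_kB$. We now show that the average of the $z_i^2$ concentrates at $B$.

*Fourth moments.* Lemma B.3(a), applied given $\xi_j$ with $a=\xi_j/2$, yields $\mathbb E_*\langle\xi_1,\xi_j\rangle^4=O(n^6)$ for $j\ne1$. Given $\xi_1$, these inner products are independent and centered. Applying the lemma also with $a=\mu/d$, we get
$$
\mathbb E_*z_1^4\lesssim V^2+n^2d^2V+d^2n^6\lesssim(1+d/n)B^2=o(dB^2).\tag{B.8}
$$
The same bound holds for $z_i'=\langle\xi_i,y\rangle=z_i-c_k\langle\xi_1,\xi_2\rangle$, $i=1,2$.

*Cross moments.* By Hölder's inequality, $z_1z_2-z_1'z_2'$ has conditional $L^2$ norm $O(Bd^{-1/4})$. Also $\mathbb E_*(z_1'z_2')^2=\mathbb E_*(y^\top\Omega_ky)^2$ and $\mathbb E_*(y^\top\Omega_ky)\le B$. Expand $y^\top\Omega_ky$ into terms that are linear, off-diagonal and diagonal in the $\xi_j$. These are controlled, respectively, by
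$$
\mu^\top\Omega_k\Omega_\ell\Omega_k\mu\le4n^2V,\qquad
\operatorname{tr}(\Omega_k\Omega_\ell\Omega_k\Omega_{\ell'})\le4n^5,\qquad
\xi_j^\top\Omega_k\xi_j\le4n^3 .
$$
Therefore
$$
\operatorname{var}_*(y^\top\Omega_ky)\lesssim dn^2V+d^2n^5+dn^6\lesssim(n^{-1}+d^{-1})B^2,
$$
and $\mathbb E_*(z_1^2z_2^2)\le\{1+o(1)\}B^2$.

Together with (B.8), this gives $\operatorname{var}_*(d_k^{-1}\sum z_i^2)=o(B^2)$. Hence $\mathbb E_*|c^\top(\mathbf Q_k-\mathbf M)c|=o(c^\top\mathbf Mc)$, uniformly in $c\ne0$. Take $c=\mathbf M^{-1/2}u$ and polarize in $u$. ∎

## Appendix C. Proofs from Section 3

### C.1 Proofs of Theorems 3.1 and 3.2(a), and of Proposition 3.1

It suffices to consider arbitrary sequences of admissible dimensions and copulas. For Theorem 3.1, these copulas lie in $\mathcal C(1,4(1-\rho_0)^2/9)$ by Proposition 2.2. Passing to a subsequence, we may assume either that $d\to\infty$, or that the partition is constant and $\Sigma_p$ converges.

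In the second case, all kernels are bounded. Lindeberg's theorem applies to the Hájek projection of $\hat\tau$, and $n\bar\Sigma^\bullet-\Sigma_p\to0$ in probability. The relevant eigenvalues of $\Sigma_p$ are at least $b$, so the chi-square limits follow for both estimators.

Assume now that $d\to\infty$. Both $(\chi^2_q-q)/d$ and $(\chi^2_{q_0}-q_0)/d$ tend to $\mathcal N(0,1)$. Since $Q/D^{\rm P}-1=W/D^{\rm P}$, Lemma B.2 proves Proposition 3.1. By (5),
$$
\frac{E^{\rm P}-q}{d}=Z_n+\sum_k\frac{d_k-1}{d}\Big[\operatorname{tr}\{(\mathbf D_k^{\rm P})^{-1}\mathbf Q_k\}-K\Big].\tag{C.1}
$$

Fix $k$, and let $t_n$ be numbers such that $\mathbb E_*\mathbf A_k\preceq t_n\mathbf M$ with probability tending to one. Lemma B.1, applied given the latent variables, and Markov's inequality yield
$$
\mathbf M^{-1/2}\mathbf W_k\mathbf M^{-1/2}=O_P\Big(\frac{1+t_n}{\sqrt d}\Big),\qquad
\mathbf M^{-1/2}\mathbf A_k\mathbf M^{-1/2}=O_P(t_n).\tag{C.2}
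$$
By Lemma B.4, the $k$-th bracket in (C.1) is thus $o_P(1)$ whenever $t_n=o(\sqrt d)$.

As $|\mu_e|\le d$, (B.6) and (B.7) allow $t_n=O(d/n)$. This is $o(\sqrt d)$ when $d=o(n^2)$, which proves Theorem 3.2(a).

If $K=1$, take $c=1$, so that $\mu=(d-2)m$. Lemma B.3(b) gives $\sum_e\mu_e^2(1-m_e^2)\le13nd\sqrt V$. Since $dV+n^3d^2\ge2(n^3d^3V)^{1/2}$,
$$
\frac{\mathbb E_*\mathbf A_1}{\mathbf M}\lesssim\frac{nd^2\sqrt V+n^2d^2}{dV+n^3d^2}\lesssim\sqrt{\frac dn}.
$$
This is $o(\sqrt d)$ however fast $d$ grows, which proves Theorem 3.1. ∎

### C.2 Proof of Theorem 3.2(b)

Each $\gamma_k$ is a covariance of two nondecreasing functions of one variable, so $\gamma_k\ge0$. It equals $1/3$ on the event $\Lambda_1=\Lambda_2=\Lambda_3$, which has probability $1/9$. Thus $\delta_{k\ell}\ge4/81$. In view of part (a), it remains to rule out the chi-square limit along a subsequence with $\sqrt d/n\to a\in(0,\infty]$.

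There are three kinds of pairs $e=\{\nu,\eta\}$.

- If $\Lambda_\nu=\Lambda_\eta$, then $m_{1,e}=m_{2,e}=0$, and so $\mu_e=0$.
- If $\{\Lambda_\nu,\Lambda_\eta\}=\{-1,1\}$, all signs are determined by the latent variables and $\tilde s_e^{(k)}=0$.
- If $\Lambda_\nu=0\ne\Lambda_\eta$, orient $e$ from $\nu$ to $\eta$, which does not change $h_e$. Then $s_{ei}=\epsilon_{\nu i}$ on $\mathcal G_1$ and $s_{ej}=-\Lambda_\eta$ on $\mathcal G_2$.

For $k=2$, the sum in (B.7) vanishes. We may take $t_n=O(1/n)$, so this cluster contributes $o_P(1)$ to (C.1).

Now take $k=1$. Below, $\nu,\nu'$ range over the observations with latent value $0$, and $\eta,\eta'$ over the others. Let $\bar\Lambda$ be the mean of the $\Lambda_\eta$, which is $o_P(1)$. For pairs of the third kind, $\mu_e=(d_1-2)c_1/2-d_2c_2\Lambda_\eta=:\mu_\eta$. Consequently,
$$
V=\tfrac34\,\#\{\nu\}\Big(\sum_\eta\mu_\eta\Big)^2 .
$$
We use the two directions
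$$
c'=(1,0),\qquad c=\big(2d_2\bar\Lambda/(d_1-2),\,1\big).
$$
For $c'$, $V\asymp n^3d^2$. For $c$, the numbers $\mu_\eta=d_2(\bar\Lambda-\Lambda_\eta)$ sum to zero, so $V=0$. By (B.5), (B.6) and polarization, in probability,
$$
c'^\top\mathbf Mc'\asymp n^3d^3,\qquad c^\top\mathbf Mc\sim\delta_{12}n^3d^2/16,\qquad c^\top\mathbf Mc'=O(n^3d^2).
$$

Rescale $(c',c)$ to unit $\mathbf M$-length. In this basis, $\mathbf M$ and hence $\mathbf Q_1$ tend to $I_2$. By (B.7) and Lemma B.1, the $(1,1)$ entry of $\mathbf W_1$ is $O_P(d^{-1/2})$, and its $(1,2)$ entry is $O_P(d^{-1/2}+n^{-1/2})$. Call the $(2,2)$ entry $w_n$.

To find $w_n$, split $R_{1,c}h_e$ into $x'_e=\mu_e\tilde s^{(1)}_e$ and a remainder $x_e''$. By (3), $\mathbb E_*\|x_e''\|^2=O(d^2)$, so conditionally $J(x'')=O(n^3d^2)$. Since $\sum_ex_e'=0$, we have $J(x')=O(n^2d^3)$. By Lemma B.1, $W(x',x'')$ and $W(x'',x'')$ are $o_P(n^3d^2)$. Writing $\tilde\epsilon_\nu$ for the centered version of $(\epsilon_{\nu i})_{i\in\mathcal G_1}$, we also have
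$$
W(x',x')=-\Big(\sum_\eta\mu_\eta^2\Big)\sum_{\nu\ne\nu'}\langle\tilde\epsilon_\nu,\tilde\epsilon_{\nu'}\rangle .
$$
The first factor is $\{1+o_P(1)\}nd^2/6$. The second is asymptotically centered Normal with standard deviation $n\sqrt d/4$, by (B.1) and the hypergeometric bound in the proof of Lemma B.2. Therefore
$$
w_n=\frac{2\sqrt d}{3\delta_{12}\,n}\,Z_n'+o_P(1),\qquad Z_n'\rightsquigarrow\mathcal N(0,1).
$$

In particular, $1/(1-w_n)=O_P(1)$. Since $\mathbf D_1^{\rm P}=\operatorname{diag}(1,1-w_n)+o_P(1)$ in our basis, (C.1) becomes
$$
\frac{E^{\rm P}-q}{d}=Z_n+\frac{w_n}{2(1-w_n)}+o_P(1).
$$
If $a=\infty$, the limit is $\mathcal N(-1/2,1)$. If $a<\infty$, then $w_n$ has a nondegenerate Normal limit, so the limit law of $|w_n/(1-w_n)|$ has a tail of order $1/x$. A difference of two asymptotically standard Normal sequences cannot have such a limit, whatever their dependence. In neither case does $(E^{\rm P}-q)/d$ tend to $\mathcal N(0,1)$. ∎

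### C.3 Proof of Theorem 3.3

Bounded $d$ was treated in Section C.1, so let $d\to\infty$. By (4), $Q/D^{\rm J}-1=(W+4Q/n-A)/D^{\rm J}$. Lemma B.2 and (5) give
$$
\frac{E^{\rm J}-q}{d}=Z_n+o_P(1)+\sum_{k\le\ell}\frac{q_{k\ell}}{d}\,\frac{4Q_{k\ell}/n-A_{k\ell}}{D^{\rm J}_{k\ell}}+\sum_k\frac{d_k-1}{d}\Big[\operatorname{tr}\{(\mathbf D_k^{\rm J})^{-1}\mathbf Q_k\}-K\Big].
$$
The first sum is $O_P(d/n)$. By (C.2), the second is $o_P(1)$ whenever $t_n\to0$. Since $t_n=O(d/n)$ is always allowed, part (a) follows.

For (b), isotropy and (A.1) give $\mathbb EA_{11}=Nq_{11}\mathbb E(w^\top h_{12})^2=Nq_{11}\lambda$. By Lemma B.2, the first sum equals
$$
\frac{q_{11}}{dn}\{4-2\lambda/\delta+o_P(1)\}=\frac dn\{\kappa+o_P(1)\}.
$$

Assume (N). If $\tau=\mathbb Em_{12}^2=0$, then $\mu=0$. If $\zeta>0$, the argument for (B.5) gives $m^\top\Omega m=n^3\{\zeta+o_P(1)\}$, so $\mathbf M\asymp n^3d^3$ with probability tending to one. In both cases, (B.7) allows $t_n=O(1/n)$. The second sum is then $o_P(1)$, and $(E^{\rm J}-q)/d\rightsquigarrow\mathcal N(\kappa a,1)$ when $d/n\to a$.

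Without (N), Section C.1 still gives $\mathbf W_1/\mathbf Q_1=o_P(1)$. As $\mathbf A_1\ge0$, we have $\mathbf D^{\rm J}_1/\mathbf Q_1\ge1-o_P(1)$, so the second sum is $O_P(1)$. When $d/n\to\infty$ and $\kappa\ne0$, the first sum dominates. ∎

### C.4 Proof of Proposition 3.2

(a) Let $\phi(u)=\mathbb E\{m_{12}\operatorname{sgn}(u-U_{21})\mid\Lambda_1\}$. Then $\zeta=\mathbb E\operatorname{var}\{\phi(U_{11})\mid\Lambda_1\}$ and $\tau=\mathbb E\phi(U_{11})$. The function $\phi$ is continuous and $\phi(0)=-\phi(1)$. If $\zeta=0$, full support forces $\phi$ to be constant, hence zero, and so $\tau=0$.

(b) Given the common factors, $s_{12,1}=\operatorname{sgn}\{(Y_1-Y_2)/\sqrt2-x\}$ for some $x$, where $Y_1,Y_2$ are independent standard Normal variables. By the identity of Plackett (1954), the covariance of $\operatorname{sgn}(\cdot-x)$ evaluated at two jointly standard Normal variables with correlation $\varrho$ is
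$$
\frac2\pi\int_0^{\arcsin\varrho}\exp\Big(-\frac{x^2}{1+\sin t}\Big)dt .
$$
At $\varrho=1$, this is $1-m_{12}^2$. At $\varrho=1/2$, it is $\operatorname{var}_*\{\mathbb E_*(s_{12,1}\mid Y_1)\}$. The integrand is nondecreasing, so the latter is at most $(1-m_{12}^2)/3$.

By the Cauchy–Schwarz inequality, $\gamma^2\le(1-m_{12}^2)(1-m_{13}^2)/9$, and then $\delta\le4\lambda/9$. Thus $\kappa\le-1/4$. Under independence, $\lambda=1$ and $\delta=4/9$.

(c) Write $X_{\nu i}=Y_{\nu i}/\sqrt{\Lambda_\nu}$, with $Y_{\nu i}$ standard Normal and $\Lambda_\nu\sim\mathrm{Gamma}(2,1)$. Then $m_e=0$ and $\lambda=1$. Here $\delta$ is the asymptotic variance of a single Kendall's tau, studied by Dengler (2010); we need only $\delta>1/2$.

With $B_\eta=\Lambda_\eta/(\Lambda_1+\Lambda_\eta)$, the arcsine formula gives $\gamma=(2/\pi)\arcsin\sqrt{B_2B_3}$. Since $B_2\sim\mathrm{Beta}(2,2)$,
$$
\mathbb E(B_2B_3)^r=\mathbb E\big[\{\mathbb E(B_2^r\mid\Lambda_1)\}^2\big]\ge(\mathbb EB_2^r)^2=\frac{36}{(r+2)^2(r+3)^2}.
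$$
For $r=1$, we improve this. As $B_2$ is independent of $\Lambda_1+\Lambda_2$, we have $\operatorname{cov}(B_2,\Lambda_1)=-4\operatorname{var}B_2=-1/5$. Hence
$$
\mathbb E(B_2B_3)\ge\frac14+\frac{\operatorname{cov}(B_2,\Lambda_1)^2}{\operatorname{var}\Lambda_1}=0.27 .
$$
The series $\arcsin^2\sqrt x=x+x^2/3+8x^3/45+4x^4/35+\cdots$ has positive coefficients. Therefore
$$
\frac{\pi^2}{16}\,\delta\ge0.27+\frac3{100}+\frac8{1125}+\frac4{1715}>0.309>\frac{\pi^2}{32},
$$
so $\delta>1/2$ and $\kappa=2-1/\delta>0$. ∎
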